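# Smoothness of Exact Penalty Functions via Lower Order Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how smooth an exact penalty function of a nonlinear programming problem with $C^\infty$ data can be when no constraint qualification is assumed. We admit every penalty function that is computed pointwise from the derivatives of the data up to order $r$, does not exceed the objective on the feasible set, and has Hölder smoothness $\beta$ uniformly on bounded sets of data. Here $\beta=1$ means Lipschitz continuity and $\beta=2$ a Lipschitz gradient. For $0<\beta<r+1$, we prove that some such function is exact at a given point if and only if the $\ell_p$ penalty function with $p=\beta/(r+1)$ is exact there. For analytic data this also holds when $\beta=r+1$. A single one-parameter family is exact at all these points, although its members may have additional local minimizers. It follows that a minimizer without Lagrange multipliers requires $r\ge 2\beta-1$. Finally, we give a Lipschitz equivalent of the $\ell_{1/2}$ penalty function that is evaluated by one convex quadratic program. For $p<\frac12$, evaluating any Lipschitz substitute with at most exponentially large constants is NP-hard.

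**Keywords:** exact penalization · lower order penalty function · smooth exact penalty function · local sharp minimum · jet space

**AMS Classification** 49J53 · 65K10 · 90C30

## 1 Introduction

Exact penalization, initiated by Eremin [6] and Zangwill [26], replaces a constrained problem by a single unconstrained one, usually at the cost of smoothness. We study this cost for the problem

$$\text{(NLP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\Re^n\mid G(x)\in K\},$$

where $G=(g_1,\dots,g_m,h_1,\dots,h_q)$, $K:=(-\infty,0]^m\times\{0\}^q$, and the data $F:=(f,G)$ are of class $C^\infty$. For $0<p\le1$, the $\ell_p$ penalty function is

$$f(x)+\mu S^p(x),\qquad S(x):=\sum_{i=1}^m\max\{g_i(x),0\}+\sum_{j=1}^q|h_j(x)|.$$

It is *exact* at $\bar x\in C$ if, for some $\mu>0$ and $\tau\ge0$,

$$f(x)+\mu S^p(x)\ge f(\bar x)+\tau\|x-\bar x\|\quad\text{for all }x\text{ near }\bar x.\tag{1}$$

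It has an *exact local sharp minimum* at $\bar x$ if one can take $\tau>0$.

The theory of the $\ell_1$ penalty function, surveyed in [2], has been developed in two opposite directions. The first gains smoothness. An exact penalty term that depends only on the constraint values is in general nondifferentiable [1], so Fletcher [9] and Di Pillo and Grippo [4] brought in first derivatives of the data. Their functions, like the recent ones in [7, 24], are analyzed under constraint qualifications. Huyer and Neumaier [14] added a variable instead and obtained smoothness where that variable is positive. Dolgopolik [5] showed that functions of this last kind are exact precisely when an associated nonsmooth penalty function is.

The second direction gives up even Lipschitz continuity in order to treat degenerate constraints. This is the theory of lower order penalty functions, where $p<1$; see [19, 13, 25]. For analytic data, some $p>0$ works at every local minimizer [21, 3]. Meng and Yang [20] characterized exact local sharp minima in terms of the original data for $\frac12<p\le1$ and for $p=\frac12$.

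One would like to have smoothness and to allow degenerate constraints at the same time. To ask how far this is possible, we need a class of penalty functions that is not tied to a formula. For $\beta>0$, write $\beta=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$, and let $\|\cdot\|_{\beta,B}$ be the $C^{k,\alpha}$ norm on a ball $B$. Call a set of data *bounded* if each partial derivative, including that of order zero, is bounded on each ball uniformly over the set.

**Definition 1.1** *Let $r\ge0$ be an integer. An $(r,\beta)$-scheme assigns to all data $F$ of the given dimensions a function $P_F:\Re^n\to\Re$ such that:*

(P1) *$P_F(x)$ depends only on $x$ and on the derivatives of $F$ at $x$ of order at most $r$.*

(P2) *$P_F(x)\le f(x)$ whenever $G(x)\in K$.*

(P3) *For each ball $B$, the norm $\|P_F\|_{\beta,B}$ is bounded on every bounded set of data.*

*The scheme is exact at $\bar x\in C$ if $P_F(x)\ge f(\bar x)$ for all $x$ near $\bar x$.*

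By (P2), exactness means that $\bar x$ is a local minimizer of $P_F$ with value $f(\bar x)$. For fixed $\mu$, the $\ell_p$ penalty function is a $(0,p)$-scheme. Our main result, Theorem 2.3, states that for $0<\beta<r+1$,

$$\text{some }(r,\beta)\text{-scheme is exact at }\bar x\iff\text{the }\ell_p\text{ penalty function with }p=\frac{\beta}{r+1}\text{ is exact at }\bar x.\tag{2}$$

Thus each further derivative of the data buys exactly $p$ units of smoothness. One family of schemes, independent of the problem, is exact at all the points in (2). The equivalence extends to $\beta=r+1$ for analytic data. For $\beta>r+1$, even exactness of the $\ell_1$ penalty function does not guarantee an exact scheme.

Through (2), the tests of Meng and Yang become statements about all schemes. For example, suppose that $\bar x$ has no Lagrange multiplier and passes their test for $p=\frac12$. Then an exact scheme with a Lipschitz gradient exists if third derivatives are allowed, and does not exist with second derivatives. For $\beta=1$ we give explicit schemes, and show that $p=\frac12$ is the threshold for evaluating them efficiently, in the sense of Theorem 3.3. For $\beta>1$ our construction is an existence result. It preserves the optimal value and the solution set on a ball, but it may create additional local minimizers.

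The proofs borrow two ideas from analysis. The space of $r$-jets is a Carnot group [22], in which regularity along generating directions implies fractional regularity along their commutators [12, 16]. Lemma 2.1 is a local finite difference form of that principle, proved here directly. The construction uses Whitney's partitions of unity [23] with a stopping rule of the kind used for smooth selection [8]. It is related to the regularization of Lasry and Lions [17], which gives a Lipschitz gradient but needs the values of a function on a whole neighborhood.

Section 2 proves (2) and treats the range $\beta\ge r+1$. Section 3 applies the results to local sharp minima and to Lipschitz penalty functions. Section 4 lists what remains open.

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $B_\delta(x)$ is the closed ball with center $x$ and radius $\delta$. For multi-indices and for values of $F$ and $G$, the $\ell_1$ norm is written $|\cdot|$. The $\ell_1$ distance to $K$ is $\theta$, so that $S=\theta\circ G$. The Taylor polynomial of $F$ at $x$ of degree $r$ is $T_xF$. The letter $M$ denotes a constant that may change from line to line. Note that an $(r,\beta)$-scheme is an $(r,\beta')$-scheme whenever $0<\beta'<\beta$.

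## 2 Characterizations of Exact Penalty Schemes

In this section $p:=\beta/(r+1)$. We first show that smoothness of $P_F$ in $x$ forces regularity under constant shifts of the constraints.

Let $\Pi$ be the space of real polynomials in one variable of degree at most $r+1$. For $\Phi:\Re\times\Pi\to\Re$, put $\Delta_\varepsilon\Phi(t,\pi):=\Phi(t,\pi+\varepsilon)-\Phi(t,\pi)$.

**Lemma 2.1** *Let $\nu>p$ be an integer. There are constants $A$ and $M$, depending only on $r,\beta,\nu$, with the following property. Suppose that*

(i) *$\Phi(t,\pi+v(\cdot-t)^{r+1})=\Phi(t,\pi)$ for all $t,v\in\Re$ and $\pi\in\Pi$;*

(ii) *$\|\Phi(\cdot,\pi)\|_{\beta,[-A,A]}\le1$ whenever the coefficients of $\pi$ lie in $[-A,A]$.*

*Then $|\Delta^\nu_\varepsilon\Phi(0,0)|\le M\varepsilon^p$ for $0<\varepsilon\le1$.*

**Proof.** Put $N:=k+1$ and $c_j:=(-1)^{j-1}\binom Nj$. If $\psi$ has $C^{k,\alpha}$ norm at most one on $[t,t+N\rho]$, its $N$th difference satisfies

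$$\Big|\psi(t)-\sum_{j=1}^Nc_j\psi(t+j\rho)\Big|\le\rho^\beta.\tag{3}$$

For $\mathbf j=(j_1,\dots,j_{r+1})\in\{1,\dots,N\}^{r+1}$, let $c_{\mathbf j}:=c_{j_1}\cdots c_{j_{r+1}}$, $\tau_0:=0$ and $\tau_i:=j_1+\dots+j_i$. The numbers $\tau_0,\dots,\tau_{r+1}$ are distinct, so the polynomials $(s-\tau_i)^{r+1}$ form a basis of $\Pi$. Hence there is $v^{\mathbf j}\in\Re^{r+1}$ such that

$$\sum_{i=0}^rv^{\mathbf j}_i(s-\tau_i)^{r+1}-1\quad\text{is a multiple of }(s-\tau_{r+1})^{r+1}.\tag{4}$$

Define the *size* of $(t,\pi)$ as $\max\{|t|,|\pi(t)|,\dots,|\pi^{(r)}(t)|\}$. Let $\omega(R,\varepsilon)$ be the supremum of $|\Delta_\varepsilon^\nu\Phi(t,\pi)|$ over all pairs of size at most $R$.

Fix a pair of size at most $R\le1$. By (i) we may assume that $\deg\pi\le r$. Let $0<\varepsilon\le1$ and $\rho:=\varepsilon^{1/(r+1)}$. For $\|v\|\le\nu\sum_{\mathbf j}\|v^{\mathbf j}\|$, put

$$t_{\mathbf j}:=t+\rho\tau_{r+1},\qquad \pi_{\mathbf j,v}:=\pi+\sum_{i=0}^rv_i(\cdot-t-\rho\tau_i)^{r+1}.$$

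These points and polynomials, their partial sums, and their shifts by constants in $[0,\nu]$ are bounded in terms of $r,\beta,\nu$. Choose $A$ so that (ii) applies to all of them. In particular $\omega(R,\varepsilon)\le2^\nu$. The size of $(t_{\mathbf j},\pi_{\mathbf j,v})$ is at most $R+M\rho$.

Starting at $t$, add $v_0(\cdot-t)^{r+1}$ by (i) and apply (3). At each resulting point $t+\rho\tau_1$, add $v_1(\cdot-t-\rho\tau_1)^{r+1}$ and apply (3) again. After $r+1$ such steps we obtain

$$\Big|\Phi(t,\pi+u)-\sum_{\mathbf j}c_{\mathbf j}\Phi(t_{\mathbf j},\pi_{\mathbf j,v}+u)\Big|\le M\rho^\beta=M\varepsilon^p\qquad\forall u\in[0,\nu].\tag{5}$$

Moreover, (4) and (i) give, for all real $\lambda$ and $u$,

$$\Phi(t_{\mathbf j},\pi_{\mathbf j,v+\lambda v^{\mathbf j}}+u)=\Phi(t_{\mathbf j},\pi_{\mathbf j,v}+u+\lambda\varepsilon).\tag{6}$$

Let $L$ be a positive integer. In (5), take the $\nu$th difference in $u$ with step $\varepsilon/L$. Then average over

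$$v=\frac1L\sum_{\mathbf j}(l_{\mathbf j,1}+\dots+l_{\mathbf j,\nu})\,v^{\mathbf j},$$

where the $l_{\mathbf j,i}$ range independently over $\{0,\dots,L-1\}$. In the term indexed by $\mathbf j$, the sum over $l_{\mathbf j,1},\dots,l_{\mathbf j,\nu}$ telescopes because of (6). Its average is $c_{\mathbf j}L^{-\nu}\Delta^\nu_\varepsilon\Phi(t_{\mathbf j},\pi_{\mathbf j,v'})$, where $v'$ is $v$ without its $\mathbf j$th summand. Therefore

$$\omega(R,\varepsilon/L)\le M_0L^{-\nu}\,\omega(R+M_0\rho,\varepsilon)+M_0\varepsilon^p,\tag{7}$$

with $M_0\ge1$ independent of $L$.

Since $\nu>p$, we can fix $L\ge2^{r+1}$ with $M_0L^{p-\nu}\le\frac12$. For $0<\varepsilon\le\varepsilon_0:=(2M_0)^{-(r+1)}$, put

$$W(\varepsilon):=\varepsilon^{-p}\,\omega\big(2M_0\varepsilon^{1/(r+1)},\varepsilon\big).$$

Using (7) with $R=2M_0(\varepsilon/L)^{1/(r+1)}\le M_0\rho$, we get $W(\varepsilon/L)\le\frac12W(\varepsilon)+M_0L^p$. On $[\varepsilon_0/L,\varepsilon_0]$ we have $W\le2^\nu(L/\varepsilon_0)^p$. Hence $W$ is bounded on $(0,\varepsilon_0]$ in terms of $r,\beta,\nu$. For $\varepsilon_0<\varepsilon\le1$, the bound $\omega\le2^\nu$ suffices. $\square$

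**Theorem 2.1** *Let $P$ be an $(r,\beta)$-scheme, $\mathcal F$ a bounded set of data and $B$ a ball.*

(a) *For each integer $\nu>p$ there is $M$ such that*

$$\Big|\sum_{i=0}^\nu(-1)^i\binom\nu iP_{(f,\,G+iz)}(y)\Big|\le M|z|^p\qquad\forall F\in\mathcal F,\ y\in B,\ |z|\le1.$$

(b) *If $\beta<r+1$, there is $\mu>0$ such that $P_F\le f+\mu S^p$ on $B$ for all $F\in\mathcal F$.*

**Proof.** Write $z=\varepsilon e$ with $\varepsilon=|z|$ and $|e|=1$. For $\pi\in\Pi$ put

$$F_\pi(x):=\big(f(x),\,G(x)+\pi(x_1-y_1)e\big),\qquad\Phi(t,\pi):=P_{F_\pi}(y_1+t,y_2,\dots,y_n).$$

Property (P1) gives condition (i) of Lemma 2.1. The data $F_\pi$ form a bounded set when $F\in\mathcal F$, $y\in B$, $|e|=1$ and the coefficients of $\pi$ lie in $[-A,A]$. So (P3) gives condition (ii) after $\Phi$ is divided by a constant independent of $F,y,e$. This proves (a).

For (b), suppose first that $S(y)\le1$. Choose $z$ with $|z|=S(y)$ and $G(y)+z\in K$. By (a) with $\nu=1$ and by (P2),

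$$P_F(y)\le P_{(f,\,G+z)}(y)+MS^p(y)\le f(y)+MS^p(y).$$

Where $S(y)>1$, it is enough that $P_F-f$ is uniformly bounded on $B$. $\square$

We now construct schemes that match this bound. Let $\mathcal J$ be the space of *jets* $\xi=(x,Q)$, where $x\in\Re^n$ and $Q:\Re^n\to\Re^{1+m+q}$ is a polynomial map of degree at most $r$. We use $x$ and $(\partial^\gamma Q(x))_{|\gamma|\le r}$ as coordinates on $\mathcal J$, and write $jF(x):=(x,T_xF)$. For $\xi=(x,Q)$ and $\eta=(y,R)$, define

$$E_\xi(z,w):=\big(|w-Q(z)|+\|z-x\|^{r+1}\big)^{\frac1{r+1}},\qquad d(\xi,\eta):=\sup_{z,w}|E_\xi(z,w)-E_\eta(z,w)|,$$

$$\sigma(\xi,\eta):=\max\Big\{\|x-y\|,\ \max_{|\gamma|\le r}|\partial^\gamma(Q-R)(x)|^{\frac1{r+1-|\gamma|}}\Big\}.$$

**Lemma 2.2** *The following statements hold.*

(a) *There is $\Lambda\ge2$ with $\Lambda^{-1}\sigma\le d\le\Lambda\sigma$. Thus $d$ is a metric with the usual topology and the usual bounded sets.*

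(b) *For some $D>0$, the Lebesgue measure of every $d$-ball of radius $s$ lies between two fixed positive multiples of $s^D$.*

(c) *The map $x\mapsto jF(x)$ is Lipschitz from each ball into $(\mathcal J,d)$, uniformly on bounded sets of data.*

**Proof.** Let $s=\sigma(\xi,\eta)$. Expanding $Q-R$ at $x$ gives

$$|Q(z)-R(z)|+\big|\|z-x\|^{r+1}-\|z-y\|^{r+1}\big|\le\Lambda s(\|z-x\|+s)^r$$

for a constant $\Lambda\ge2$. Let $E\le E'$ be the two numbers $E_\xi(z,w)$ and $E_\eta(z,w)$. Since $\|z-x\|\le E+s$,

$$(E')^{r+1}\le E^{r+1}+\Lambda s(E+2s)^r\le(E+\Lambda s)^{r+1}.\tag{8}$$

Hence $d\le\Lambda\sigma$.

Conversely, let $s>d(\xi,\eta)$. Taking $w=Q(z)$ gives $E_\eta(z,Q(z))\le\|z-x\|+s$. It follows that $\|x-y\|\le s$ and that $|Q-R|\le(2s)^{r+1}$ on $B_s(x)$. Rescaling and the equivalence of norms on polynomials give $|\partial^\gamma(Q-R)(x)|\le Ms^{r+1-|\gamma|}$. This proves (a), after enlarging $\Lambda$.

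By Fubini's theorem, the measure of $\{\xi\mid\sigma(\xi,\eta)\le s\}$ is a fixed multiple of a fixed power of $s$. With (a), this gives (b). Taylor's theorem gives $\sigma(jF(x),jF(y))\le M\|x-y\|$, and (c) follows. $\square$

**Lemma 2.3** *Let $b:\mathcal J\to\Re$ be continuous, let $\kappa>0$ and $0<\delta\le1$, and put*

$$a(\xi):=\inf\{b(\eta)+\kappa\,d(\xi,\eta)^\beta\mid d(\xi,\eta)\le\delta\}.$$

*There is $\Psi:\mathcal J\to\Re$ with $a\le\Psi\le b$ such that $P_F:=\Psi\circ jF$ satisfies* (P1) *and* (P3).

**Proof.** *Step 1: a scale and a value at each jet.* For $s\ge0$, let $a_s(\xi)$ be the supremum of $a$, and $b_s(\xi)$ the infimum of $b$, over the closed $d$-ball of radius $s$ about $\xi$. Define

$$\rho(\xi):=\sup\{s\in[0,\delta]\mid a_s(\xi)\le b_s(\xi)\},\qquad c(\xi):=\max\{a_{\rho(\xi)/2}(\xi),\,b_{2\rho(\xi)}(\xi)\}.$$

By the triangle inequality, $\rho$ is $1$-Lipschitz. Since $a_s$ increases and $b_s$ decreases with $s$,

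$$a_{\rho(\xi)/2}(\xi)\le c(\xi)\le b_{\rho(\xi)/2}(\xi).\tag{9}$$

If $\rho(\xi)<\delta$, then $b_s(\xi)<a_s(\xi)$ for all $s>\rho(\xi)$. Consequently $c(\xi)\le a_s(\xi)$ for all $s>2\rho(\xi)$; when $\rho(\xi)=0$, this uses the continuity of $b$.

Suppose that $d(\xi,\eta)+2\rho(\xi)+2\rho(\eta)<\delta$. For $s$ slightly larger than $2\rho(\xi)$, the definition of $a$ yields

$$c(\xi)-c(\eta)\le a_s(\xi)-b_{2\rho(\eta)}(\eta)\le\kappa\big(d(\xi,\eta)+s+2\rho(\eta)\big)^\beta.$$

Let $s\downarrow2\rho(\xi)$, and interchange $\xi$ and $\eta$. Since $c$ is bounded on bounded sets, we conclude that on each bounded subset of $\mathcal J$,

$$|c(\xi)-c(\eta)|\le M\big(d(\xi,\eta)+\rho(\xi)+\rho(\eta)\big)^\beta.\tag{10}$$

*Step 2: gluing the values.* Let $\Omega:=\{\rho>0\}$ and $\varepsilon:=1/(16\Lambda^2)$. Choose a maximal family of jets $\eta_i=(y_i,R_i)\in\Omega$ such that

$$d(\eta_i,\eta_l)\ge\varepsilon\max\{\rho_i,\rho_l\}\quad(i\ne l),\qquad\text{where }\rho_i:=\rho(\eta_i).$$

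By maximality and the Lipschitz property of $\rho$, every $\xi\in\Omega$ satisfies $d(\xi,\eta_i)\le2\varepsilon\rho_i$ for some $i$. For this $i$ we have $\sigma(\xi,\eta_i)\le s_i:=\rho_i/(8\Lambda)$. Put

$$\chi_i(x,Q):=\chi\left(\frac{x-y_i}{s_i},\ \Big(\frac{\partial^\gamma(Q-R_i)(x)}{s_i^{\,r+1-|\gamma|}}\Big)_{|\gamma|\le r}\right).$$

Here $\chi$ is a fixed $C^\infty$ function with values in $[0,1]$. It equals one when all its vector arguments have norm at most one, and zero when one of them has norm at least two. Then $\sum_i\chi_i\ge1$ on $\Omega$, and $d(\cdot,\eta_i)\le\rho_i/4$ on the support of $\chi_i$.

If that support meets the ball of radius $\rho(\xi)/4$ about $\xi\in\Omega$, then $\frac35\le\rho_i/\rho(\xi)\le\frac53$. Such jets $\eta_i$ lie within $\rho(\xi)$ of $\xi$ and are $\varepsilon\rho(\xi)/2$-separated. By Lemma 2.2 (b), their number is bounded independently of $\xi$. Define

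$$\Psi:=\frac{\sum_ic(\eta_i)\chi_i}{\sum_i\chi_i}\ \text{ on }\Omega,\qquad\Psi:=c\ \text{ on }\mathcal J\setminus\Omega.$$

By (9), we have $a\le c(\eta_i)\le b$ on the support of $\chi_i$. Hence $a\le\Psi\le b$ everywhere.

*Step 3: smoothness.* Property (P1) is evident. For (P3), let $F$ range over a bounded set, and work in an open ball slightly larger than $B$. There $\varrho:=\rho\circ jF$ is Lipschitz, with a constant $M_1\ge1$ independent of $F$.

Suppose that $jF(x)$ is in the support of $\chi_i$, and apply $\partial^{\gamma'}$ to the argument $\partial^\gamma(F-R_i)(x)/s_i^{r+1-|\gamma|}$. If $|\gamma+\gamma'|\le r$, the support condition bounds the result by $2s_i^{-|\gamma'|}$. Otherwise the result is $\partial^{\gamma+\gamma'}F(x)/s_i^{r+1-|\gamma|}$, which is bounded by $Ms_i^{-|\gamma'|}$ because $s_i\le1$.

So, where $\varrho>0$, the derivatives of order $l\le k+1$ of $(\chi_i/\sum_{i'}\chi_{i'})\circ jF$ are bounded by $M\varrho^{-l}$. These functions sum to one. By (10), the values $c(\eta_i)$ that occur near $jF(x)$ differ from $c(jF(x))$ by at most $M\varrho(x)^\beta$. Therefore

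$$|\partial^\gamma P_F(x)|\le M\varrho(x)^{\beta-|\gamma|}\qquad\text{if }\varrho(x)>0\text{ and }1\le|\gamma|\le k+1.\tag{11}$$

Also $|P_F-c\circ jF|\le M\varrho^\beta$ everywhere, so (10) gives

$$|P_F(x)-P_F(x')|\le M\big(\|x-x'\|+\varrho(x)+\varrho(x')\big)^\beta.\tag{12}$$

If $\varrho(x_0)=0$, then $\varrho(x)\le M_1\|x-x_0\|$. By (12), (11) and induction on the order, the derivatives of $P_F$ of orders $1,\dots,k$ exist and vanish at $x_0$. Thus (11) holds at all points when $1\le|\gamma|\le k$.

It remains to show that $|\partial^\gamma P_F(x)-\partial^\gamma P_F(x')|\le M\|x-x'\|^\alpha$ for $|\gamma|=k$. If $\varrho(x)>2M_1\|x-x'\|$, then $\varrho\ge\|x-x'\|$ on the segment $[x,x']$, and we integrate (11) for order $k+1$ along it. Otherwise $\varrho(x),\varrho(x')\le3M_1\|x-x'\|$. The estimate then follows from (11) if $k\ge1$, and from (12) if $k=0$. $\square$

**Theorem 2.2** *Let $0<\beta\le r+1$. There are $(r,\beta)$-schemes $P^\mu$, $\mu\ge1$, with the following property. For each bounded set $\mathcal F$ of data and each ball $B$, there is $\mu_0$ such that*

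$$\min_{y\in B_{1/\mu}(x)}\big\{f(y)+\mu S^p(y)+\mu\|y-x\|^\beta\big\}\le P^\mu_F(x)\le f(x)+\mu S^p(x)\tag{13}$$

*for all $\mu\ge\mu_0$, $F\in\mathcal F$ and $x\in B$.*

**Proof.** Split $Q=(Q^0,Q^1)$ in the same way as $F=(f,G)$. Apply Lemma 2.3 with

$$b(x,Q):=Q^0(x)+\mu\,\theta(Q^1(x))^p,\qquad\kappa:=\mu^2,\qquad\delta:=1/\mu,$$

and put $P^\mu_F:=\Psi\circ jF$. The inequality $\Psi\le b$ gives the right side of (13) for all $\mu$, $F$ and $x$. Hence (P2) holds.

Let $x\in B$, $\eta=(y,R)$ and $s:=d(jF(x),\eta)\le1/\mu$. Since $E_\eta(y,R(y))=0$,

$$|R(y)-T_xF(y)|+\|y-x\|^{r+1}\le s^{r+1}.$$

Thus $\|y-x\|\le s$, and Taylor's theorem gives $|R(y)-F(y)|\le Ms^{r+1}$. As $t\mapsto t^p$ is subadditive and $s^{r+1}\le s^\beta$,

$$b(\eta)\ge f(y)+\mu S^p(y)-M_2\mu s^\beta,$$

where $M_2$ does not depend on $\mu$, $F\in\mathcal F$ or $x\in B$. For $\mu\ge M_2+1$, the left side of (13) now follows from $\Psi\ge a$. $\square$

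We can now prove the main result.

**Theorem 2.3** *Let $\bar x\in C$, $0<\beta\le r+1$ and $p=\beta/(r+1)$. If $\beta=r+1$, assume that $F$ is analytic. The following properties are equivalent:*

(a) *Some $(r,\beta)$-scheme is exact at $\bar x$.*

(b) *The $\ell_p$ penalty function is exact at $\bar x$.*

(c) *There is a ball $B$ centered at $\bar x$ such that, for all large $\mu$, the minimum of $P_F^\mu$ on $B$ is $f(\bar x)$ and is attained exactly on $\{x\in C\cap B\mid f(x)=f(\bar x)\}$.*

*For $\beta=r+1$ and $C^\infty$ data, the implications* (b)$\Rightarrow$(c)$\Rightarrow$(a) *still hold, and* (a) *implies exactness of the $\ell_{p'}$ penalty function for every $p'<1$.*

**Proof.** Assume (b), so that $f+\mu_1S^p\ge f(\bar x)$ on some ball $B_{2\delta}(\bar x)$. Let $B:=B_\delta(\bar x)$ and $\mu>\max\{\mu_0,\mu_1,1/\delta\}$. For $x\in B$, a minimizer $y$ in (13) satisfies

$$P^\mu_F(x)\ge f(y)+\mu S^p(y)+\mu\|y-x\|^\beta\ge f(\bar x)+(\mu-\mu_1)S^p(y)+\mu\|y-x\|^\beta.$$

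Hence $P_F^\mu(x)\ge f(\bar x)$, and equality forces $y=x\in C$ and $f(x)=f(\bar x)$. Conversely, equality holds at every such point by (P2). This proves (c), and (c) clearly implies (a).

If $\beta<r+1$, Theorem 2.1 (b) shows that (a) implies (b). Now let $\beta=r+1$, and suppose that $P_F\ge f(\bar x)$ on a ball $B$ centered at $\bar x$. Applying Theorem 2.1 (b) with smaller values of $\beta$, we find for every $p'<1$ a number $\mu_{p'}$ with

$$f(\bar x)-f\le\mu_{p'}S^{p'}\quad\text{on }B.\tag{14}$$

Suppose that $F$ is analytic and (b) fails. Then the closure of the semianalytic set

$$\{(x,t)\mid x\in B,\ t>0,\ S(x)<t(f(\bar x)-f(x))\}$$

meets $B\times\{0\}$. The curve selection lemma [18] gives an analytic arc $(x(s),t(s))$ with $t(0)=0$ that lies in this set for small $s>0$. The function $f(\bar x)-f(x(s))$ is positive there, so it has a finite order $l\ge0$ at $s=0$. It follows that $S(x(s))=O(s^{l+1})$. By (14), $l\ge p'(l+1)$ for all $p'<1$, which is impossible. $\square$

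The restriction $\beta\le r+1$ cannot be removed.

**Proposition 2.1** *Let $f(x)=-x_1^2-x_2^2$, $h_1(x)=x_1^2-x_2^2$ and $h_2(x)=2x_1x_2$. The $\ell_1$ penalty function is exact at the origin, but no $(r,\beta)$-scheme with $\beta>r+1$ is exact there.*

**Proof.** The first claim holds because $S(x)\ge\|x\|^2$. Suppose that such a scheme $P$ is exact. Lowering $\beta$, we may assume that $1<p<2$. Put

$$\psi_x(t):=P_{(f,\,h_1-t,\,h_2)}(x),\qquad D_x(t):=\frac{\psi_x(t)-\psi_x(0)}{|t|}.$$

For $\|x\|\le1$ and $0<|t|\le1$, Theorem 2.1 (a) with $\nu=2$ gives

$$|D_x(2t)-D_x(t)|\le M|t|^{p-1},\qquad|D_x(t)+D_x(-t)|\le M|t|^{p-1}.\tag{15}$$

Fix $t\in(0,1]$, and let $s:=(2^{-i}t)^{1/2}$ and $x:=(s,0)$. By (P2), $\psi_x(s^2)\le-s^2$. By exactness, $\psi_x(0)\ge0$ for large $i$. So $D_x(s^2)\le-1$.

Summing the first inequality of (15) gives $D_x(t)\le-1+Mt^{p-1}$. Letting $i\to\infty$, we get $D_0(t)\le-1+Mt^{p-1}$. The points $(0,s)$ give the same bound for $D_0(-t)$. For small $t$, this contradicts the second inequality of (15). $\square$

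**Remark 2.1** *The uniformity in* (P3) *is automatic for a formula that also applies in dimension $n+1$ and ignores a variable absent from the data, provided that it satisfies* (P1) *and each $P_F$ is locally $C^{k,\alpha}$. Indeed, suppose that $(F_i)$ is bounded and $\|P_{F_i}\|_{\beta,B}\to\infty$. Passing to a subsequence, we may assume that $\|F_i-F_\infty\|_{C^i(B_i(0))}\le2^{-i}$ for some $F_\infty$. Take disjoint cutoffs $\zeta_i$, of width comparable to $i^{-2}$, that equal one near $1/i$. Then $\widetilde F(x,t):=F_\infty(x)+\sum_i\zeta_i(t)(F_i-F_\infty)(x)$ is $C^\infty$, and $P_{\widetilde F}(\cdot,1/i)=P_{F_i}$. This contradicts the smoothness of $P_{\widetilde F}$.*

## 3 Applications to Sharp Minima and Lipschitz Penalty Functions

Fix $\bar x\in C$. Section 3.1 expresses the existence of exact schemes through the original data of (NLP). Section 3.2 gives explicit schemes for $\beta=1$ and studies the cost of evaluating them.

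### 3.1 Exact Schemes at Local Sharp Minima

Let $I(\bar x):=\{i\mid g_i(\bar x)=0\}$. The linearized cone, the critical cone and the cone of abnormal multipliers are

$$L_C(\bar x):=\{w\mid\langle\nabla g_i(\bar x),w\rangle\le0\ \ \forall i\in I(\bar x),\ \ \langle\nabla h_j(\bar x),w\rangle=0\ \ \forall j\},$$

$$\mathcal V(\bar x):=\{w\in L_C(\bar x)\mid\langle\nabla f(\bar x),w\rangle\le0\},$$

$$\mathrm{KKT}_0(\bar x):=\{\lambda\in\Re^m_+\times\Re^q\mid\nabla G(\bar x)^T\lambda=0,\ \langle\lambda,G(\bar x)\rangle=0\}.$$

We use two results of Meng and Yang [20, Theorems 3.1 and 3.2]. For $\frac12<p\le1$, the $\ell_p$ penalty function has an exact local sharp minimum at $\bar x$ if and only if $\mathcal V(\bar x)=\{0\}$. For $p=\frac12$, the corresponding condition is

$$\forall w\in\mathcal V(\bar x)\setminus\{0\}\quad\exists\lambda\in\mathrm{KKT}_0(\bar x):\quad\big\langle w,\nabla^2\langle\lambda,G\rangle(\bar x)\,w\big\rangle>0.\tag{16}$$

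A differentiable function has no sharp minimum, but sharpness survives as a form of stability. Call a scheme *stably exact* at $\bar x$ if it is exact there for the data $(f+\langle v,\cdot\rangle,G)$ for all sufficiently small $v$.

**Theorem 3.1** *Let $0<\beta\le r+1$ and $p=\beta/(r+1)$. A stably exact $(r,\beta)$-scheme exists at $\bar x$ if and only if the $\ell_p$ penalty function has an exact local sharp minimum at $\bar x$. In particular:*

(a) *If $\frac{r+1}2<\beta\le r+1$, such a scheme exists if and only if $\mathcal V(\bar x)=\{0\}$.*

(b) *If $\beta=\frac{r+1}2$, such a scheme exists if and only if* (16) *holds.*

**Proof.** Suppose that (1) holds with $\tau>0$. For $\|v\|\le\tau$, the $\ell_p$ penalty functions of the perturbed problems are exact with a common parameter on a common ball. These problems form a bounded set of data. By (13), $P^\mu$ is stably exact for large $\mu$.

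Conversely, suppose that a stably exact scheme exists. If $p<1$, apply Theorem 2.1 (b) to the $2n$ objectives $f(x)\pm\tau x_i$, with $\tau>0$ small. For some $\mu$ we obtain

$$f(x)+\mu S^p(x)\ge f(\bar x)+\tau\max_i|x_i-\bar x_i|\quad\text{near }\bar x.$$

If $p=1$, the same argument applies with exponent $\frac34$. The first result quoted above then gives the claim for $p=1$. Statements (a) and (b) follow from the quoted results. $\square$

**Corollary 3.1** *Suppose that the KKT condition fails at $\bar x$. If an $(r,\beta)$-scheme is exact at $\bar x$, then $r\ge2\beta-1$. If* (16) *holds, an exact $(r,\beta)$-scheme exists for every $r\ge2\beta-1$.*

**Proof.** If $r<2\beta-1$, then Theorem 2.1 (b), with $\beta$ lowered if necessary, gives exactness of the $\ell_p$ penalty function for some $p>\frac12$. This implies the KKT condition, as observed in [25]. Indeed, $S(\bar x+tw)=O(t^2)$ as $t\downarrow0$ for $w\in L_C(\bar x)$. Hence $\langle\nabla f(\bar x),w\rangle\ge0$ on $L_C(\bar x)$, and the Farkas lemma applies.

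If $r\ge2\beta-1$, then $p=\beta/(r+1)\le\frac12$, so $S^p\ge S^{1/2}$ near $\bar x$. The second claim now follows from (16) and Theorem 2.3. $\square$

**Example 3.1** Minimize $x_1$ on the cusp given by $x_2-x_1^3\le0$ and $-x_2\le0$. Here $S(x)\ge\max\{-x_1^3,0\}$, with equality when $x_2=0$. So the $\ell_p$ penalty function is exact at the origin if and only if $p\le\frac13$. An exact $(r,\beta)$-scheme therefore exists if and only if $r+1\ge3\beta$. Second derivatives are necessary and sufficient for Lipschitz continuity, and fifth derivatives for a Lipschitz gradient.

### 3.2 Lipschitz Exact Penalty Functions and Their Cost

For $\beta=1$, no partition of unity is needed. Define

$$\phi_r(x):=\min_{z\in\Re^n}\big(\theta(T_xG(z))+\|z-x\|^{r+1}\big)^{\frac1{r+1}}.$$

For $r=1$, the inner problem is Fletcher's S$\ell_1$QP subproblem [10] for the feasibility problem. By the minimax theorem,

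$$\phi_1(x)^2=\max\Big\{\langle\lambda,G(x)\rangle-\tfrac14\|\nabla G(x)^T\lambda\|^2\ \Big|\ \lambda\in[0,1]^m\times[-1,1]^q\Big\}.\tag{17}$$

**Theorem 3.2** *Let $r\ge1$ and $p=1/(r+1)$.*

(a) *The function $\phi_r$ is locally Lipschitz and vanishes exactly on $C$, and $f+\mu\phi_r$ is an $(r,1)$-scheme.*

(b) *The function $f+\mu\phi_r$ has a local minimum (resp. a local sharp minimum) at $\bar x$ for some $\mu$ if and only if the same is true of $f+\mu S^p$.*

(c) *If any $(r,1)$-scheme is exact at $\bar x$, then $f+\mu\phi_r$ is exact there for large $\mu$.*

**Proof.** We have $\phi_r(x)=\min\{E_{jF(x)}(z,w)\mid z\in\Re^n,\ w\in\Re\times K\}$. Hence $|\phi_r(x)-\phi_r(y)|\le d(jF(x),jF(y))$, and Lemma 2.2 (c) applies. The minimum is zero if and only if $G(x)\in K$. This proves (a).

Taking $z=x$ gives $\phi_r\le S^p$, and hence one implication in (b). For the other, assume (1). For $x$ near $\bar x$, a minimizer $z$ in the definition of $\phi_r(x)$ satisfies

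$$\|z-x\|\le\phi_r(x),\qquad S(z)\le M\phi_r(x)^{r+1},\tag{18}$$

the second inequality by Taylor's theorem. Apply (1) at $z$ and use the Lipschitz continuity of $f$. This gives $f(x)+\mu'\phi_r(x)\ge f(\bar x)+\tau\|x-\bar x\|$ for some $\mu'$ independent of $x$.

Statement (c) follows from (b) and Theorem 2.3. $\square$

Thus (16) holds exactly when the Lipschitz function $f+\mu\phi_1$, computed by the convex program (17), has a local sharp minimum at $\bar x$ for large $\mu$. We finally show that such a tractable replacement is unavailable for $p<\frac12$, unless P = NP.

Consider systems $G(x)=0$ of $q$ equations of degree at most two, with $G(0)=0$ and rational coefficients in $[-1,1]$. A *Lipschitz substitute for $S^p$* assigns to each such system a function $\phi_G\ge0$ with the two properties below. In them $L=2^{\pi(n+q)}$, where $\pi$ is a fixed polynomial with nonnegative integer coefficients.

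(S1) The function $\phi_G$ vanishes on $C$ and is $L$-Lipschitz on $B_2(0)$.

(S2) If $f$ is linear, $\|\nabla f\|\le1$ and $f+S^p\ge0$ on $B_2(0)$, then $f+L\phi_G\ge0$ on $B_1(0)$.

The function $\phi_G$ may depend on $G$ in any way. To *evaluate* it means to compute $\phi_G(x)$ within $2^{-l}$, given $G$, a rational point $x$, and $l$ in unary.

**Theorem 3.3** *Fix $p\in(0,1]$. If $p\ge\frac12$, then $\phi_1$ is a Lipschitz substitute for $S^p$ and can be evaluated in polynomial time. If $p<\frac12$, evaluating any Lipschitz substitute for $S^p$ is NP-hard.*

**Proof.** Let $p\ge\frac12$. If $H$ is the quadratic part of $G$, then $T_xG(z)=G(z)-H(z-x)$ for $r=1$. Hence

$$|T_xG(z)-T_yG(z)|\le M\|x-y\|(\|z-x\|+\|x-y\|),$$

and (18) holds, with $M\ge1$ polynomial in $n+q$. The computation (8) then gives (S1).

For (S2), let $x\in B_1(0)$. If $\phi_1(x)\ge1$, then $f(x)\ge-\phi_1(x)$. Otherwise the point $z$ in (18) lies in $B_2(0)$, and

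$$f(x)\ge-S^p(z)-\phi_1(x)\ge-(M+1)\phi_1(x).$$

Convex quadratic programs such as (17) are solvable in polynomial time [15].

Now let $p<\frac12$. We use the NP-complete partition problem [11]: given positive integers $a_1,\dots,a_n$, is there $s\in\{\pm1\}^n$ with $\langle a,s\rangle=0$? Put $A:=\sum_ia_i$. For $\varepsilon=2^{-l}\le1/(2\sqrt n)$, consider the following equations in $(y,t)\in\Re^{n+1}$:

$$h_0:=\langle a,y\rangle/A=0,\qquad h_i:=y_i^2-\varepsilon^2t=0\quad(i=1,\dots,n).$$

If a partition $s$ exists, then $(\varepsilon s,1)$ is feasible. By (S1), $\phi_G(0,1)\le L\sqrt n\,\varepsilon$.

Suppose that no partition exists. Let $0<t\le2$ and $u:=\varepsilon\sqrt t\le1$, and choose signs $s_i$ with $s_iy_i\ge0$. Then $|y_i-us_i|\le|h_i|/u$, so

$$u\le|\langle a,us\rangle|\le A|h_0|+\frac Au\sum_{i=1}^n|h_i|\le\frac AuS(y,t).$$

Thus $S(y,t)\ge\varepsilon^2t/A$. Since $t^p\ge t/2$ on $[0,2]$, the objective $f(y,t):=-\frac12(\varepsilon^2/A)^p\,t$ satisfies the hypothesis of (S2). Therefore $\phi_G(0,1)\ge(\varepsilon^2/A)^p/(2L)$.

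As $2p<1$, we can choose $l$, polynomial in the input size, such that $\varepsilon^{1-2p}\le1/(8L^2\sqrt n\,A)$. The last lower bound is then at least $4L\sqrt n\,\varepsilon$. Evaluating $\phi_G(0,1)$ within $\varepsilon$ distinguishes the two cases. $\square$

## 4 Conclusions

For $0<\beta<r+1$, and for $\beta=r+1$ with analytic data, the $\ell_p$ penalty function with $p=\beta/(r+1)$ decides whether an exact $(r,\beta)$-scheme exists at a given point. The tests for exact local sharp minima with $p\in(\frac12,1]$ and $p=\frac12$ therefore describe stable exactness for a much larger class of penalty functions. The exponent $\frac12$ also separates the lower order penalty terms that have efficiently computable Lipschitz substitutes from those that do not, unless P = NP.

Two questions remain open. For $\beta=r+1$ and data that are only $C^\infty$, an exact scheme implies exactness of every $\ell_p$ penalty function with $p<1$, but we have not settled the case $p=1$. For $\beta>1$, we do not know whether the schemes of Theorem 2.2 can be chosen without additional local minimizers.
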